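# Sketches by witnesses: Exact breakdown points for representative selection from non-sparse data with gross sparse corruptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A representative subset should contain a sample from every part of a data set, however rare. We determine how much gross sparse corruption this task tolerates. Suppose that $n$ clean samples lie in $\kappa$ balls of radius $r$, and that every difference of two samples is spread over at least a fraction $\Delta$ of the coordinates. From the corrupted data, we want to select a number of samples independent of $n$ whose clean versions cover the clean data within distance $O(r)$.

If an adversary alters a fraction $p$ of every sample, the breakdown point is exactly $\Delta/3$. Below it, a deterministic polynomial-time algorithm selects a number of samples polynomial in $\kappa$, with degree depending on $\Delta-3p$. If also $\Delta>4p(1-p)$, then $O(\kappa)$ samples suffice, and this second threshold is sharp too. Above the breakdown point, $\Omega(n)$ samples are needed even for $\kappa=2$. If the corrupted positions are random and the dimension is at least a large multiple of $\log n$, the breakdown point is exactly $\Delta/(1+\Delta)$. No assumption is made on the sampling density.

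**Keywords:** Representative selection; Gross sparse corruption; Manifold learning; Breakdown point; Additive kernels

## 1. Introduction

Large data sets are often replaced by a few of their own members before they are stored, labeled or used for training. Uniform sampling does this well for the populous parts of the data and misses the rare ones. The purpose of representative selection is to reach every part, with a budget set by the geometry of the data and not by its imbalance.

Gross corruption works directly against this purpose. A sample with many wrong entries looks new, and a few well-placed wrong entries make a rare sample look ordinary. Sedghi, Georgiopoulos and Atia [1] posed the problem of selecting representatives from a non-linear manifold when every sample may be corrupted in this way. Their method, MoSSaRT, lifts the data with random Fourier features and computes a row-sparse matrix that is intended to reproduce the clean data. Their theorems concern the feature approximation and the convex hull of the lifted observations, and do not involve the corruption rate. This leaves the basic question open: at which corruption rates can good representatives be selected at all?

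Suppose that distant clean samples differ in a fraction $\Delta$ of their coordinates, and that a fraction $p$ of each sample is corrupted. If the manifold were known, each sample could be decoded for $p<\Delta/2$. When it is unknown, comparing samples in pairs and applying the triangle inequality works for $p<\Delta/4$. We show that the true limit is $\Delta/3$.

### 1.1. Summary of contributions

Let the clean data be covered by $\kappa$ balls of radius $r$, with differences spread in the sense of Data Model 1 below. Table 1 gives the number of representatives needed for a covering radius $O(r)$.

| Corrupted positions | Regime | Number of representatives |
|---|---|---|
| Adversarial | $\Delta>\max\{3p,\,4p(1-p)\}$ | $O(\kappa)$ |
| Adversarial | $3p<\Delta<4p(1-p)$ | between $\Omega(\kappa^2)$ and $\mathrm{poly}(\kappa)$ |
| Adversarial | $\Delta<3p$ | $\Omega(n)$, even for $\kappa=2$ |
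| Random | $\Delta>p/(1-p)$ | $O(\kappa^2)$, and $O(\kappa)$ if also $\Delta>4p(1-p)$ |
| Random | $\Delta<p/(1-p)$ | $\Omega(n)$, even for $\kappa=2$ |

*Table 1. Constants and degrees depend only on $p$ and the spread parameters $\Delta,A$. The quadratic lower bound needs $A$ large enough. The upper bounds for random positions need dimension at least $C\log n$.*

First, we give a polynomial-time selection rule that works for every adversarial rate below $\Delta/3$ (Theorem 1). It rests on one test: a sample may be discarded if it is nearly as similar to several kept samples as they are to one another.

Second, in the first regime of the table we obtain $O(\kappa)$ representatives, together with an assignment of every sample to one of them (Theorem 2). When $\Delta$ is close to one, this takes a single pass and time linear in the number of samples.

Third, we treat the Bernoulli model of [1], allowing arbitrary corrupted values, up to the rate $\Delta/(1+\Delta)$ (Theorem 3).

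Finally, we prove the lower bounds in the table for all selection rules, whatever their running time (Theorems 4 and 5). The constants in our upper bounds are very large. The results locate the thresholds, and we report no experiments.

### 1.2. Related work

Selection methods use self-representation [2], pairwise dissimilarities [3] or farthest-point traversal [4]. Sparse corruption is addressed for linear models in [5] and for manifolds in [1]. Coresets have been studied under stochastic noise in the input [6] and under corruption of the coreset itself [7]. We know of no earlier sharp corruption threshold for selection.

Another approach is to clean the data first. Robust PCA [8] does so for low-rank matrices, and has been extended to kernel models [9] and manifolds [10]. The error bound of [10] assumes uniform sampling, random supports, and neighborhoods formed from the clean points. See [11] for a survey of cellwise outliers. In our adversarial model cleaning is impossible, since entire rows can be overwritten. Nearest-neighbor search that ignores some coordinates is studied in [12].

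We use several known ideas. The one-dimensional triangular kernel underlies the random binning features of [13]. Lemma 3 is the argument behind the Johnson bound [14]. Our test is in the spirit of Deza's theorem that large equidistant set systems are sunflowers [15], and Lemma 4 resembles the Erdős–Rado induction [16]. Computing a consensus from a few samples, as Algorithm 3 does, is familiar from string problems [17].

**Notation.** For $z\in\mathbb R^m$, $z(l)$ is its $l$th entry and $\|z\|=(m^{-1}\sum_l z(l)^2)^{1/2}$. The norm of a feature space is $\|\cdot\|_{\mathcal H}$. We write $[t]_+=\max\{t,0\}$. The letter $C$ and the $O(\cdot)$ notation hide constants that depend only on $p,\Delta,A$.

## 2. Proposed method

The clean matrix is $M=[v_1\cdots v_n]\in\mathbb R^{m\times n}$ and the observed matrix is $X=[x_1\cdots x_n]$, with $n\ge2$. The corruption rate is $p\in(0,1)$.

**Data Model 1 (clean data).** Let $r>0$, $0<\Delta<1$ and $A\ge1$. The matrix $M$ is *$(\kappa,r)$-coverable* if its columns lie in $\kappa$ balls of radius $r$. It is *$(\Delta,A)$-spread* if every difference $z=v_i-v_j$ has at least $\Delta m$ entries with $|z(l)|\ge\|z\|/A$.

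**Data Model 2 (adversarial positions).** Each $x_j$ differs from $v_j$ in at most $pm$ entries. Positions and values are arbitrary.

**Data Model 3 (random positions).** After $M$ is fixed, each entry is marked independently with probability $p$. An adversary who sees $M$ and all the marks may change the marked entries arbitrarily.

An index set $\Omega$ is an *$R$-sketch* if for every $j$ there is $i\in\Omega$ with $\|v_j-v_i\|\le R$. A *profile* is a map that names such an $i$ for each $j$.

**Remark 1.** A profile is a $0/1$ matrix $\Theta$, with at most $|\Omega|$ nonzero rows, such that every column of $M-M\Theta$ has norm at most $R$. The same $\Theta$ reproduces every Lipschitz feature map of the clean data. It is thus an approximate version of the clean reconstruction constraint in the oracle problem of [1].

The Gaussian and Laplacian kernels used in [1] are not suited to these models. Replacing the first entry of $x_j$ by $jt$ and letting $t\to\infty$ drives their Gram matrices to the identity, whatever the clean data. We use a stationary kernel whose frequencies lie on the coordinate axes:

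$$
K_h(x,y)=\frac1m\sum_{l=1}^m\Big[1-\frac{|x(l)-y(l)|}{h}\Big]_+,\qquad d_h=1-K_h .
$$

Fix an integer $q\ge2$. An index set $W$ *witnesses* a point $x$ at scale $H$ if

$$
\max_{i\ne i'\in W}K_H(x_i,x_{i'})\ \le\ \min_{i\in W}K_H(x,x_i)+\frac1q. \tag{1}
$$

This property passes to subsets of $W$. Lemma 2 will show that any point within $d_H$-distance $p$ of $q$ witnesses is within about $2p$ of $x$. The corruption of $x$ adds one more $p$, which explains the threshold $3p$.

### 2.1. Algorithms

Each algorithm reads the columns in order, keeps or discards each one, and returns the kept indices.

**Algorithm 1 (any adversarial rate).** Put $H=qr$ and $T=\kappa q$. Process column $j$ as follows.

1. For each $a=0,\dots,q$, start with $W_a=\emptyset$. Scan the kept indices $i$ with $K_H(x_j,x_i)\ge a/q$, from the newest to the oldest. Add $i$ to $W_a$ if $K_H(x_i,x_{i'})<(a+1)/q$ for all $i'$ already in $W_a$.
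2. Discard $j$ as soon as some $W_a$ reaches size $T$. If none does, keep $j$.

**Algorithm 2 (linear size).** Given $\sigma\in(\sqrt{1-\Delta},1)$, put
$$h=qr,\qquad H=qAh,\qquad T=\lceil q/(\sigma^2-1+\Delta)\rceil .$$
Call a set $W$ of $T$ indices *cohesive* if
$$\max_{c\in\mathbb R^m}\ \frac1T\sum_{i\in W}K_h(c,x_i)\ \ge\ p+\sigma. \tag{2}$$
Process column $j$ as follows.

1. Search for a kept index $i$ and a cohesive set of kept indices that witnesses both $x_j$ and $x_i$ at scale $H$.
2. If they exist, discard $j$ and assign it to $i$. Otherwise keep $j$ and assign it to itself.

The maximization in (2) separates over coordinates. In each coordinate the objective is convex between consecutive data values and monotone outside their range. It is therefore maximized at one of the $T$ data values.

**Algorithm 3 (random positions).** Given $\gamma\in(0,1)$, an odd integer $k$ and an integer $T\ge k$, put $h=2r/\gamma^2$ and $H=Ah/\gamma^2$. Let $\operatorname{med}(S)$ be the coordinatewise median of the observed columns indexed by $S$. Process column $j$ as follows.

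1. For each set $S_0$ of $k$ kept indices, put $c=\operatorname{med}(S_0)$ and $B(c)=\{i\text{ kept}: d_h(c,x_i)\le p+5\gamma\}$.
2. Accept $c$ if $|B(c)|\ge T$ and $d_H(c,\operatorname{med}(S))\le6\gamma$ for every $k$-set $S\subseteq B(c)$.
3. If some accepted $c$ has $d_h(c,x_j)\le p+5\gamma$, discard $j$ and assign it to any member of $B(c)$. Otherwise keep $j$ and assign it to itself.

## 3. Theoretical analysis

We use two classical results. Ramsey's theorem [18] states that for all $s,b$ there is $R(s,b)$ such that every $b$-coloring of the pairs of an $R(s,b)$-element set has an $s$-subset whose pairs share one color. Hoeffding's inequality [19] states that a sum of at most $N$ independent $[0,1]$-valued variables exceeds its mean by $tN$ with probability at most $e^{-2t^2N}$. The same bound holds for the lower tail.

**Lemma 1.** *Let $h>0$.*

*(a) There is a map $\phi_h$ into the unit sphere of a Hilbert space with $K_h(x,y)=\langle\phi_h(x),\phi_h(y)\rangle\in[0,1]$.*

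*(b) The function $d_h$ is a metric and is nonincreasing in $h$. The distance $d_h(x,y)$ is at most $\|x-y\|/h$, and at most the fraction of entries in which $x$ and $y$ differ.*

*(c) If $M$ is $(\Delta,A)$-spread and $d_h(v_i,v_j)<\Delta$, then $\|v_i-v_j\|<Ah$.*

*Proof.* For (a), take $\phi_h(x)=(mh)^{-1/2}(\mathbf 1_{[x(l),x(l)+h]})_{l\le m}$ in $L^2(\mathbb R)^m$. Part (b) follows from the Cauchy–Schwarz inequality and the formula
$$d_h(x,y)=\frac1m\sum_l\min\{1,|x(l)-y(l)|/h\}.$$
For (c), if $\|v_i-v_j\|\ge Ah$, then at least $\Delta m$ terms of this sum equal one. □

**Lemma 2 (witness inequality).** *Suppose that $W$ witnesses $x$ at scale $H$ and $|W|\ge q$. If $c\in\mathbb R^m$ satisfies $d_H(c,x_i)\le\rho$ for all $i\in W$, then*
$$d_H(c,x)\le2\rho+4/q .$$

*Proof.* Write $\phi=\phi_H$. Let $\nu$ be the average of $\phi(x_i)$ over $W$, and let $\tau=\min_{i\in W}K_H(x,x_i)\ge0$. Then $\langle\nu,\phi(x)\rangle\ge\tau$, and (1) gives
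$$\|\nu\|_{\mathcal H}^2\le\frac1{|W|}+\tau+\frac1q\le\tau+\frac2q .$$
Hence the reflection of $\phi(x)$ through $\nu$ almost lies in the unit ball:
$$\|2\nu-\phi(x)\|_{\mathcal H}^2=1+4\|\nu\|_{\mathcal H}^2-4\langle\nu,\phi(x)\rangle\le1+\frac8q .$$
Taking the inner product with the unit vector $\phi(c)$ gives
$$2(1-\rho)-K_H(c,x)\le\langle\phi(c),2\nu-\phi(x)\rangle\le1+\frac4q .$$
Rearranging proves the claim. □

**Lemma 3.** *Let $M$ be $(\Delta,A)$-spread and let $\sigma>\sqrt{1-\Delta}$. Suppose that, for some $c$, the average of $K_h(c,v_i)$ over $i\in W$ is at least $\sigma$. Then there is $i_*\in W$ such that at least $(\sigma^2-1+\Delta)|W|$ indices $i\in W$ satisfy $\|v_i-v_{i_*}\|<Ah$.*

*Proof.* The average of $\phi_h(v_i)$ over $W$ has norm at least $\sigma$. Expanding its square, we find $i_*$ for which the average of $K_h(v_{i_*},v_i)$ is at least $\sigma^2$. By Lemma 1(c), each index with $\|v_i-v_{i_*}\|\ge Ah$ contributes at most $1-\Delta$. Each other index contributes at most one. □

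**Lemma 4.** *On any input, Algorithm 1 keeps at most $T^{q+1}$ indices.*

*Proof.* For a kept index $j$, count the earlier kept indices $i$ with $K_H(x_j,x_i)\ge a/q$. Let $N_a$ be the largest such count over all kept $j$. Then $N_{q+1}=0$.

Fix a kept $j$ and $a\le q$. The set $W_a$ built for $j$ has at most $T-1$ members. Every scanned index $i\notin W_a$ has $K_H(x_i,x_{i'})\ge(a+1)/q$ for some $i'\in W_a$ that is newer than $i$. Each $i'$ accounts for at most $N_{a+1}$ such indices. Hence $N_a\le(T-1)(1+N_{a+1})$, and so
$$1+N_a\le T(1+N_{a+1}).$$
Since $K_H\ge0$, the number of kept indices is $1+N_0\le T^{q+1}$. □

The first part of the next theorem needs no spread assumption.

**Theorem 1.** *Let $M$ be $(\kappa,r)$-coverable, let $X$ follow Data Model 2, and let $q\ge2$. In time $O(n^2(m+\kappa q^2))$, Algorithm 1 returns a set $\Omega$ with $|\Omega|\le(\kappa q)^{q+1}$. For every $j$ there is $i\in\Omega$ such that*
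$$|v_j(l)-v_i(l)|<qr\quad\text{for all but at most }(3p+7/q)m\text{ coordinates }l .$$
*If $M$ is also $(\Delta,A)$-spread and $3p+7/q<\Delta$, then $\Omega$ is an $Aqr$-sketch.*

*Proof.* The size bound is Lemma 4. With the Gram matrix of the kept columns stored, each new column costs at most $n$ kernel evaluations and $O(qnT)$ comparisons.

For a kept $j$, take $i=j$. If $j$ is discarded, some set of $T=\kappa q$ kept indices witnesses $x_j$. At least $q$ of them have their clean columns in one ball of the cover. Let $c$ be its center. For these indices, Lemma 1(b) gives $d_H(c,v_i)\le1/q$ and $d_H(c,x_i)\le p+1/q$. By Lemma 2, $d_H(c,x_j)\le2p+6/q$. For any of these indices $i$,
$$d_H(v_j,v_i)\le d_H(v_j,x_j)+d_H(x_j,c)+d_H(c,v_i)\le3p+7/q .$$
Each coordinate with $|v_j(l)-v_i(l)|\ge H$ contributes $1/m$ to the left side, which proves the coordinate bound. The last statement follows from Lemma 1(c). □

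Algorithm 1 needs $\kappa q$ witnesses because they might be scattered over all $\kappa$ balls. Cohesion rules this out, so that a constant number is enough.

**Theorem 2.** *Suppose that $\Delta>\max\{3p,4p(1-p)\}$. Let $M$ be $(\kappa,r)$-coverable and $(\Delta,A)$-spread, and let $X$ follow Data Model 2. A $Cr$-sketch of size at most $C\kappa$ and a profile can be computed deterministically in time $O(nm\kappa^{C})$. If also $\sqrt{1-\Delta}<1-3p+p^2$, then one pass and time $O(nm\kappa)$ suffice.*

*Proof.* The hypothesis gives $p<1/3$ and $\sqrt{1-\Delta}<1-2p$. Choose $\sigma$ strictly between the last two numbers. Choose $q$ with
$$3p+6/q<\Delta,\qquad p+\sigma\le1-p-1/q ,$$
and run Algorithm 2.

*Radius.* Suppose that $j$ is assigned to $i$ through a cohesive set $W$, and let $c$ attain the maximum in (2). By the triangle inequality, $K_h(c,v_w)\ge K_h(c,x_w)-p$ for $w\in W$. So Lemma 3 applies. It gives $i_*$ and at least $q$ indices $w\in W$ with $\|v_w-v_{i_*}\|<Ah=H/q$.

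These indices satisfy $d_H(v_{i_*},x_w)\le p+1/q$, and they witness $x_j$. Lemma 2 yields
$$d_H(v_{i_*},v_j)\le d_H(v_{i_*},x_j)+p\le3p+6/q<\Delta .$$
Thus $\|v_j-v_{i_*}\|<AH$. The same indices witness $x_i$, so also $\|v_i-v_{i_*}\|<AH$. Therefore $\|v_j-v_i\|<2A^2q^2r$.

*Size.* Let $R_0=R(T+2,q+1)$. Suppose that $R_0$ kept indices have their clean columns in one ball of the cover, with center $c$. They all satisfy $K_h(c,x_i)\ge1-p-1/q$, so every $T$-subset of them is cohesive.

Color each pair by $\lfloor qK_H(x_i,x_{i'})\rfloor$, and take $T+2$ indices whose pairs share one color. The oldest $T$ of them witness each of the other two. The newest would then have been discarded, a contradiction. Hence fewer than $R_0\kappa$ indices are kept, and the search costs $O(m\kappa^{T+1})$ per column.

*The faster version.* Under the additional hypothesis, we can choose $\sigma$ and $q$ so that also
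$$\eta=(1-p-1/q)^2-(p+\sigma)>0 .$$
Split the columns into groups as they arrive. Column $j$ joins the group of the first leader $i$ with $K_h(x_i,x_j)\ge p+\sigma$. If there is none, it becomes the leader of a new group.

Suppose that $s$ leaders come from one ball of the cover, with center $c$. Let $\nu$ be the average of their features at scale $h$. Then
$$(1-p-1/q)^2\le\langle\nu,\phi_h(c)\rangle^2\le\|\nu\|_{\mathcal H}^2\le1/s+p+\sigma .$$
So $s\le1/\eta$, and there are at most $\kappa/\eta$ groups.

Run Algorithm 2 separately in each group. Every $T$-subset of a group is cohesive, as is seen by taking the leader's column in (2). The coloring argument now shows that each group keeps fewer than $R_0$ indices. The radius bound is unchanged. A column costs $O(m\kappa)$ to place in a group and $O(m)$ to process there. □

**Remark 2.** If $\Delta\ge3/4$, the condition $\Delta>4p(1-p)$ follows from $\Delta>3p$. If $\Delta>80/81$, so does the condition for the faster version, because $1-3p+p^2\ge1/9$ for $p\le1/3$.

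We now turn to random positions.

**Theorem 3.** *Suppose that $p<\Delta/(1+\Delta)$ and $m\ge C\log n$. Let $M$ be $(\kappa,r)$-coverable and $(\Delta,A)$-spread, and let $X$ follow Data Model 3. With probability at least $1-1/n$, Algorithm 3 with suitable parameters returns a $Cr$-sketch of size at most $C\kappa^2$ and a profile. If also $\Delta>4p(1-p)$, the size can be reduced to $C\kappa$. The running time is $O(mn^{C})$.*

*Proof.* Choose $\gamma>0$ with $15\gamma<(1-p)\Delta-p$. In particular, $p+2\gamma<1/2$. Choose an odd $k$ with $e^{-2\gamma^2k}\le\gamma/2$, and put $T=k\kappa$.

For the linear bound, take $\gamma$ small enough that also $\sigma=1-2p-6\gamma>\sqrt{1-\Delta}$, and instead put $T=\lceil k/(\sigma^2-1+\Delta)\rceil$. In both cases the algorithm enumerates only pairs of $k$-sets, which gives the running time.

*The marks.* Consider three events.

- (E1) Every column has at most $(p+\gamma)m$ marks.
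- (E2) For every $k$-set $S$ of columns, at most $\gamma m$ rows have more than $(p+\gamma)k$ marks within $S$.
- (E3) For all $i,j$, at least $((1-p)\Delta-\gamma)m$ rows are unmarked in column $j$ and satisfy $|v_i(l)-v_j(l)|\ge\|v_i-v_j\|/A$.

In (E2), for a fixed $S$, the rows violate the bound independently, each with probability at most $\gamma/2$. By Hoeffding's inequality, all three events hold except with probability at most $(n+n^k+n^2)e^{-\gamma^2m/2}\le1/n$. Assume that they hold.

*Two consequences.* By (E3), for all $t>0$,
$$d_t(x_j,v_i)\le p+14\gamma\quad\Longrightarrow\quad\|v_j-v_i\|<At. \tag{3}$$
Indeed, if $\|v_j-v_i\|\ge At$, each row counted in (E3) contributes $1/m$ to $d_t(x_j,v_i)$.

Next, suppose that the clean columns of a $k$-set $S$ lie within distance $\rho>0$ of a point $u$. Then
$$d_t(\operatorname{med}(S),u)\le3\gamma\qquad\text{for }t\ge\rho/\gamma^2. \tag{4}$$
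To see this, note that at most $\gamma^2km$ pairs $(l,i)$ with $i\in S$ have $|v_i(l)-u(l)|>\rho/\gamma$. So at most $\gamma m$ rows contain more than $\gamma k$ such pairs. Remove these rows and the exceptional rows of (E2). In each remaining row, at least $(1-p-2\gamma)k>k/2$ observed values lie within $\rho/\gamma$ of $u(l)$, and hence so does their median. This gives $d_t(\operatorname{med}(S),u)\le2\gamma+\rho/(\gamma t)$, proving (4).

*Radius.* Let $c$ be accepted. There are $i_*\in B(c)$ and a $k$-set $S\subseteq B(c)$ whose clean columns lie within $Ah$ of $v_{i_*}$. For $T=k\kappa$, this follows from the pigeonhole principle and $2r\le Ah$. For the other choice of $T$, it follows from Lemma 3, since (E1) gives $K_h(c,v_i)\ge\sigma$ for all $i\in B(c)$.

By (4) and the acceptance test, $d_H(c,v_{i_*})\le9\gamma$. Every column $j$ with $d_h(c,x_j)\le p+5\gamma$ therefore satisfies $d_H(x_j,v_{i_*})\le p+14\gamma$. By (3), $\|v_j-v_{i_*}\|<AH$. This applies to a discarded column and to its representative. Their clean versions are thus within $2AH=4A^2r/\gamma^4$.

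*Size.* Suppose that, when $j$ arrives, its clean column shares a ball of the cover with those of $T$ kept indices. Choose $S_0$ among these indices, put $c=\operatorname{med}(S_0)$, and let $u$ be the clean column of a member of $S_0$. By (4) with $\rho=2r$, we have $d_h(c,u)\le3\gamma$. So these $T$ indices and $j$ all satisfy
$$d_h(c,x_i)\le3\gamma+\gamma^2+(p+\gamma)\le p+5\gamma .$$
In particular, $|B(c)|\ge T$.

Every $i\in B(c)$ has $d_h(x_i,u)\le p+8\gamma$, so $\|v_i-u\|<Ah$ by (3). By (4), every $k$-set $S\subseteq B(c)$ has $d_H(\operatorname{med}(S),u)\le3\gamma$, and hence $d_H(c,\operatorname{med}(S))\le6\gamma$. Thus $c$ is accepted and $j$ is discarded. Each ball therefore contributes at most $T$ kept indices. □

**Corollary 1.** *Let a compact $d$-dimensional manifold in $\mathbb R^m$ be covered by at most $(V/r)^d$ balls of radius $r$. Fix any $n$ points on it, and apply a uniformly random rotation to obtain $M$. Let $X$ follow Data Model 2 with $p<1/3$, or Data Model 3 with $p<1/2$. If $m\ge C\log n$, then with probability at least $1-2/n$ a polynomial-time algorithm returns a $Cr$-sketch of size at most $C(V/r)^d$ and a profile. Here $C$ and the degree of the running time depend only on $p$.*

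*Proof.* Choose $\Delta<1$ so that the linear bound of Theorem 2 or Theorem 3 applies, and put $\theta=(1-\Delta)/2$. A rotated nonzero difference has the direction of a standard Gaussian vector $g$, and $\mathbb P(|g(l)|<\theta)\le\theta$. Except with probability exponentially small in $m$, we have $\|g\|\le2$ and at least $\Delta m$ entries satisfy $|g(l)|\ge\theta$. By a union bound over pairs, $M$ is $(\Delta,2/\theta)$-spread with probability at least $1-1/n$. □

## 4. Limits of selection

In every instance below, the clean columns take at most $\kappa$ distinct values. The data are then $(\kappa,r)$-coverable for every $r$. Call $\Omega$ *complete* if it contains an index for each clean value. Given any $r$ and $R$, scaling the instance forces every $R$-sketch to be complete. A *rule* is any procedure, possibly randomized, that maps $X$ to an index set.

**Theorem 4.** *Consider Data Model 2 and any rule that returns at most $s$ indices.*

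*(a) Let $\Delta<3p$, let $N\ge2$ divide $n$, and let $m\ge C\log N$. There is a $(\Delta,1)$-spread instance with two clean values, one of them carried by $n/N$ columns, on which the output is complete with probability at most $s/N$.*

*(b) Let $\Delta<4p(1-p)$, and let $A$ be large enough in terms of $p$ and $\Delta$. Let $\kappa\ge4$, $n=\lfloor\kappa/2\rfloor^2$ and $m\ge C\log\kappa$. There is a $(\Delta,A)$-spread instance with at most $\kappa$ clean values on which the output is complete with probability at most $s/\lfloor\kappa/2\rfloor^2$.*

*Proof.* (a) Choose $\gamma>0$ with $(1/2+\gamma)\,2\Delta/3<p$. Put $\ell=\lceil2\Delta m/3\rceil$ and $\ell'=\lceil\Delta m\rceil-\ell$. For large $m$, both $(1/2+\gamma)\ell$ and $\ell'$ are at most $pm$.

By Hoeffding's inequality and a union bound, there are words $w_1,\dots,w_N\in\{0,1\}^\ell$ that agree pairwise in at most $(1/2+\gamma)\ell$ positions. Split the columns into $N$ equal blocks, and split the rows into parts of lengths $\ell$, $\ell'$ and $m-\ell-\ell'$. Let every observed column in block $b$ be $(w_b,\mathbf 0,\mathbf 0)$.

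For each $a\le N$, define a clean matrix $M_a$ by
$$
v_j=\begin{cases}(w_a,\ \mathbf 1,\ \mathbf 0)&\text{if } j\text{ is in block }a,\\ (\mathbf 1-w_a,\ \mathbf 0,\ \mathbf 0)&\text{otherwise.}\end{cases}
$$
A column in block $a$ has $\ell'$ corrupted entries. A column in block $b\ne a$ is corrupted exactly where $w_a$ and $w_b$ agree. So the same $X$ is a valid corruption of every $M_a$.

The two clean values differ by $\pm1$ in $\lceil\Delta m\rceil$ entries and agree elsewhere. Hence $M_a$ is $(\Delta,1)$-spread. The output meets at most $s$ blocks, so some block $a$ is met with probability at most $s/N$. Take $M=M_a$.

(b) Choose $p'<\min\{p,1/2\}$ and $A$ with $4p'(1-p')(1-2/A)>\Delta$. Let $N=\lfloor\kappa/2\rfloor$, and draw $c_1,\dots,c_N$ independently and uniformly from $[0,1]^m$.

For $a,i\le N$, start with $x_{a,i}=y_{a,i}=c_a$ and treat each coordinate independently. With probability $p'$, give both vectors the same fresh uniform value. With probability $p'$, give only $y_{a,i}$ a fresh uniform value. Otherwise change neither.

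The observed columns are the $N^2$ vectors $x_{a,i}$. In the clean matrix $M_a$, column $(a,i)$ is $y_{a,i}$, and column $(b,i)$ is $c_b$ for $b\ne a$. There are at most $2N-1$ clean values.

In each coordinate, $x_{a,i}$ differs from $c_a$ with probability $p'$, and from $y_{a,i}$ with probability $p'$. Now consider two of the $2N-1$ vectors that define $M_a$. In each coordinate, with probability at least $1-(1-2p')^2=4p'(1-p')$, their entries come from independent uniform draws. Such draws differ by at least $1/A$ with probability at least $1-2/A$. All differences have norm at most one.

Hoeffding's inequality and a union bound therefore give an outcome in which every $M_a$ is $(\Delta,A)$-spread and $X$ is a valid corruption of it. Fix that outcome. Completeness for $M_a$ requires all $N$ indices $(a,i)$. An output can achieve this for at most $s/N$ values of $a$. For some $a$, its probability is thus at most $s/N^2$. □

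Part (a) says that above the rate $\Delta/3$, no rule finds a rare cluster essentially better than uniform sampling does in the worst case. With $N=n$, it also shows that the factor $3$ in the first part of Theorem 1 cannot be lowered.

**Theorem 5.** *Consider Data Model 3 with $p>\Delta/(1+\Delta)$, and let $m$ be large enough in terms of $p$ and $\Delta$. For every rule that returns at most $s$ indices, there are a $(\Delta,1)$-spread matrix with two clean values and an adversary for which the output is complete with probability at most $2s/n$.*

*Proof.* Choose $\Delta'$ with $\Delta<\Delta'<\min\{1,p/(1-p)\}$. Draw an index $J$ uniformly. Let $v_J$ have independent Bernoulli$(\Delta')$ entries, and let all other clean columns be zero.

In column $J$, the adversary sets every marked entry to zero. In the other columns, it sets each marked entry to one independently with probability $\Delta'(1-p)/p$. Given $J$, all entries of $X$ are then independent Bernoulli$(\Delta'(1-p))$ variables. So $X$ is independent of $J$, and $\mathbb P(J\in\Omega)\le s/n$.

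With probability at least $1/2$, the column $v_J$ has at least $\Delta m$ ones, and then $M$ is $(\Delta,1)$-spread. Conditionally on this event, $\mathbb P(J\in\Omega)\le2s/n$. The same bound therefore holds for some fixed matrix in the event. □

Define the *breakdown point* of a class of clean matrices as the supremum of the rates $p$ with the following property. For some constant $C$, a rule that is given $\kappa$ and $r$ returns a $Cr$-sketch with probability at least $2/3$ on every $(\kappa,r)$-coverable member with $m\ge C\log n$, and its output size is bounded independently of $n$ and $m$.

**Corollary 2.** *The breakdown point of $(\Delta,A)$-spread data is $\Delta/3$ for adversarial positions and $\Delta/(1+\Delta)$ for random positions. For $\mu>1$, consider the data whose differences satisfy the incoherence bound $\max_lz(l)^2\le\mu\|z\|^2$. Their breakdown points are $1/(3\mu)$ and $1/(1+\mu)$, respectively.*

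*Proof.* The first statement combines Theorems 1 and 3 with Theorem 4(a) for $N=n$ and Theorem 5.

For the second, let $z\ne0$ be an incoherent difference. Let $f$ be the fraction of its entries with $|z(l)|\ge\|z\|/A$. Then $1\le f\mu+A^{-2}$. So the data are $((1-A^{-2})/\mu,A)$-spread for every $A>1$, and we let $A$ grow. Conversely, the instances of Theorems 4(a) and 5 with $\Delta=1/\mu$ satisfy the incoherence bound. □

## 5. Conclusion

For data with spread differences, representative selection tolerates adversarial corruption up to the rate $\Delta/3$ and randomly placed corruption up to the rate $\Delta/(1+\Delta)$. Below these rates, polynomial-time algorithms cover every clean sample with a number of representatives that does not depend on how unevenly the data were collected. Above them, a constant fraction of the data may have to be kept in order to cover two points.

Several questions remain. We have not treated the boundary cases, or found the exact power of $\kappa$ in the adversarial regime $3p<\Delta<4p(1-p)$. We have also not determined the full range in which linear size is possible for random positions. Finally, a practical method would need to avoid the Ramsey constants and the enumeration of subsets in Theorems 2 and 3.
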